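# A Counting Proof of the Profit Bound for Task Dispatch through Online Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—The TDOT algorithm of Sundar and Liang learns processor prices from the first tasks to arrive and dispatches all later tasks at those prices. We give a short, self-contained proof of its profit guarantee, with the original size condition and constants. The proof rests on one monotonicity property and one double count, and uses no covering argument, union bound, or exponential tail inequality. The guarantee is false if read literally, so we make the model explicit. Tasks arrive in random order, processing times are at most one unit and in general position, and degenerate prices are resolved by a stated rule. Furthermore, either the number of tasks has variance at most its mean, as for Poisson arrivals, or training uses an $\epsilon$ fraction of the actual tasks. Under these conditions TDOT earns at least $1-2.9\epsilon$ times the offline optimum in expectation. Counterexamples show that the conditions on order, task size, ties, and task count cannot simply be dropped.**

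## I. Introduction

A cloud provider with several processors of limited capacity must place each task before it sees the later ones. The Task Dispatch through Online Training (TDOT) algorithm [1] solves a single dual linear program (LP) on an initial sample of tasks, and then sends each task to the processor with the largest price-adjusted profit.

Let $S$ be the profit of TDOT, $\mathrm{OPT}$ the fractional offline optimum, $M$ the random number of tasks, and $\lambda T$ its mean. Let $c_{\max}$ be the largest profit rate, and let $N=KP_{\max}$ for a system of $K$ servers with at most $P_{\max}$ processors each. Theorem 1 of [1] states that if the training parameter $\epsilon$ satisfies

$$\frac{\mathrm{OPT}}{c_{\max}}\ge \frac{N\ln(N^2/\epsilon)}{\epsilon^3},\tag{1}$$

then

$$\mathbb E[S]\ge\Big(1-2\epsilon-\epsilon\sqrt{\lambda T}\,\mathbb E\big[M^{-1/2}\big]\Big)\mathrm{OPT}.\tag{2}$$

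The difficulty is that the prices depend on the sample. The usual remedy is to show that the sample is representative for all price vectors at once. We instead use the fact that deleting tasks which a processor wins has the same effect on prices as enlarging that processor. This reduces the analysis of each processor to a single nested family of sets. Our contributions are the following.

- For a fixed collection of tasks, under the assumptions of Section III-B and the tie rule of Section IV-B, we bound the expected profit for every training size (Theorem 1).
- Under the same assumptions, we deduce that (1) implies $\mathbb E[S]\ge(1-2.9\epsilon)\mathrm{OPT}$, and hence (2), if $\operatorname{Var}M\le\lambda T$. This holds for every distribution of $M$ if the training set has size $\lfloor\epsilon M\rfloor$ (Theorem 2).
- We show by example that (2) fails without conditions on the arrival order, the task sizes, the ties, and the distribution of $M$, none of which appears in Theorem 1 of [1] (Section VI).

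## II. Related Work

TDOT adapts the one-time learning algorithm of Devanur and Hayes [2] for the AdWords problem. The proof outlined in [1] follows their approach. It shows that the profit is high when the sample loads are nearly proportional to the overall loads, and then bounds the probability of that event. The details are omitted in [1].

The closest complete analyses control many price vectors simultaneously. For packing LPs with $n$ resources, Agrawal, Wang, and Ye [3] combine a Bernstein inequality with a union bound over $M^n$ classes of prices. Their one-time algorithm needs every budget to be $\Omega(n\epsilon^{-3}\log(M/\epsilon))$. Molinaro and Ravi [4] remove the dependence on $M$ through a covering argument for a modified algorithm, with budgets $\Omega(n^2\epsilon^{-3}\log(n/\epsilon))$. In related pricing models, Hsu et al. [5] use sample compression, and Teng and Wang [6] use pseudo-dimension. These works do not assume that profit is proportional to load, as we do, but their stated bounds do not give (2) under (1). Stronger guarantees are known for algorithms that are not confined to one price vector [3], [7], [8].

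Several of our ingredients are known. The lattice argument in Lemma 1 is in the style of Topkis [9]. Counting enlarged samples in two ways is the idea behind the sampling lemma of Gärtner and Welzl [10] and the moment calculation of Campi and Garatti [11]. Estimates like Lemma 4 are standard [3], [7]. The perturbation in Section V, and the observation that $M$ must be approximately known, come from [2]. What we add is the use of nested sets to bound all moments of each processor's load, which we have not seen in earlier analyses of this algorithm.

## III. System Model and Problem Statement

### A. Processors, Tasks, and Profit

We number the processors $i=1,\dots,n$, so that $n\le N$. Processor $i$ has load limit $L>0$ and earns $p_i>0$ per unit time. Task $j$ takes time $t_{ji}>0$ on it. A partly executed task earns proportional profit. Table I lists the derived quantities, for a parameter $0<\epsilon<1$.

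TABLE I: Notations

| Notation | Description |
|---|---|
| $c_{\max}=\max_i p_i$ | largest profit rate |
| $b_{ji}=p_it_{ji}$ | profit of task $j$ on processor $i$ |
| $b_i(J)=\sum_{j\in J}b_{ji}$ | profit of a task set $J$ on processor $i$ |
| $B_i=p_iL$ | budget of processor $i$ |
| $\beta_i=\epsilon B_i$ | training budget |
| $\mathcal T$, $M$ | collection of all tasks, and its size |
| $\mathcal A$, $s$ | training set, and its prescribed size |

For $Z\subseteq\mathcal T$, let $\mathrm{OPT}_\alpha(Z)$ be the maximum of $\sum_{j\in Z}\sum_i b_{ji}x_{ji}$ subject to

$$x\ge0,\qquad \sum_i x_{ji}\le1\ \ \forall j,\qquad \sum_{j\in Z}b_{ji}x_{ji}\le\alpha B_i\ \ \forall i.$$

We write $O=\mathrm{OPT}_1(\mathcal T)$ and $\mathrm{OPT}=\mathbb E[O]$. This includes the case of a deterministic optimum. In all proofs we choose the unit of money so that $c_{\max}=1$.

### B. Assumptions

**(A1) Random order.** The collection $\mathcal T$ has an arbitrary distribution with $\mathbb E[M]=\lambda T$. Given $\mathcal T$, all arrival orders are equally likely. This includes i.i.d. tasks that are independent of $M$.

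**(A2) Unit of time.** Every $t_{ji}$ is at most $1$. We use only $b_{ji}\le c_{\max}$, so one may instead read $c_{\max}$ as a bound on the profit of one task.

**(A3) General position.** For every $w\ge0$, the maximum of the list $(1,w_1b_{j1},\dots,w_nb_{jn})$ is attained more than once for at most $n$ tasks $j$.

Section V shows that (A3) holds almost surely when the processing times have a joint density, and that a small perturbation enforces it on any instance.

## IV. Task Dispatch through Online Training

### A. The Lagrange Dual in Terms of Weights

We replace the price $u_i\in[0,p_i]$ by the weight $w_i=1-u_i/p_i$. We also introduce a fictitious processor $0$, with $b_{j0}=\eta\ge0$ for all $j$. For $w\in[0,\infty)^{n+1}$, define

$$f_Z(w)=\sum_{j\in Z}\max_{0\le k\le n}w_kb_{jk}-\sum_{i=1}^n\beta_iw_i .$$

We call the inner maximum the *score* of task $j$, and we minimize over $\Omega=\{1\}\times[0,1]^n$. For $\eta=0$, the function $f_{\mathcal A}+\sum_i\beta_i$ is the training objective of [1, Eq. (10)]. The restriction $u_i\le p_i$ accounts for the nonnegativity of the task multipliers in [1, Eq. (5)].

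The function $f_Z$ is convex and positively homogeneous. With $\vee$ and $\wedge$ denoting coordinatewise maximum and minimum, it satisfies

$$f_Z(v\vee w)+f_Z(v\wedge w)\le f_Z(v)+f_Z(w).\tag{3}$$

Indeed, a task's score at $v\vee w$ is the larger of its scores at $v$ and $w$, and its score at $v\wedge w$ is at most the smaller.

Inequality (3) survives the addition of a linear function to $f_Z$. The minimizers of any such function on $\Omega$ therefore form a compact set closed under $\wedge$, so there is a *least minimizer*. By convexity, being the least minimizer is a *local* property: it depends only on the function near that point.

### B. Online Scheduling

*1) Training:* TDOT observes the set $\mathcal A$ of the first $s$ tasks and earns nothing from them. In [1], $s=\lfloor\epsilon\lambda T\rfloor$. It then minimizes $f_{\mathcal A}$ on $\Omega$ with $\eta=0$. If the minimizer is not unique, we take the least one.

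*2) Exploitation:* Each later task $j$ goes to a processor $i\ge1$ that maximizes $w_ib_{ji}$. Processor $i$ executes what it receives until it has earned $(1-\epsilon)B_i$. The total profit is $S$.

*3) Ties:* Ties may be broken arbitrarily, with one exception. In an overloaded system, training can return $w_1=\dots=w_n=0$, so that all processors tie on every task. We then dispatch according to the least minimizer $\hat w$ of $f_{\mathcal A}$ with $\eta=1$ on $\{1\}\times[0,\infty)^n$. It exists because this function is piecewise linear, satisfies (3), and in this case is nonnegative.

A small positive $\eta$ describes both cases at once. If the learned weights are not all zero, then all scores are positive. A small $\eta$ does not change $f_{\mathcal A}$ near those weights, so they remain the least minimizer. If they are all zero, homogeneity shows that the least minimizer on $\Omega$ for small $\eta>0$ is $(1,\eta\hat w_1,\dots,\eta\hat w_n)$. Given $\mathcal T$, we therefore fix $0<\eta\le1/M$ so small that, for every $\mathcal A$, TDOT dispatches according to the least minimizer of $f_{\mathcal A}$ on $\Omega$.

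### C. Performance Bound Analysis

In the lemmas below, $\mathcal T$ is fixed and $M>s$. The *cell* of processor $i\ge1$ at $w$ is the set of tasks that it wins strictly:

$$\{j\in\mathcal T:\ w_ib_{ji}>w_kb_{jk}\text{ for all }k\in\{0,\dots,n\}\setminus\{i\}\}.$$

For $\delta\ge0$, let $C_i(Z,\delta)$ be this cell at the least minimizer of $f_Z(w)-\delta w_i$. It is the cell learned from $Z$ when $\beta_i$ is raised by $\delta$. Write $C_i(Z)=C_i(Z,0)$.

**Lemma 1.** *For every $Z\subseteq\mathcal T$ and every $i\ge1$:*

*(a) if $\delta<\delta'$, then $C_i(Z,\delta)\subseteq C_i(Z,\delta')$;*

*(b) $b_i(Z\cap C_i(Z,\delta))\le\beta_i+\delta$;*

*(c) a set $J\subseteq Z$ lies in $C_i(Z\setminus J)$ if and only if it lies in $C_i(Z,b_i(J))$.*

*Proof.* (a) Let $w$ and $w'$ be the two least minimizers. Adding their optimality inequalities gives $w_i\le w'_i$. If $w_i=0$, the first cell is empty. Otherwise put $\gamma=w'_i/w_i\ge1$.

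The vector $w\vee(w'/\gamma)$ lies in $\Omega$ and has $i$th coordinate $w_i$. Optimality of $w$ and homogeneity give $f_Z(\gamma w\vee w')\ge f_Z(\gamma w)$. By (3), $f_Z(\gamma w\wedge w')\le f_Z(w')$. The vector $\gamma w\wedge w'$ lies in $\Omega$ and has $i$th coordinate $w'_i$, so it is also a minimizer for $\delta'$. Since $w'$ is the least one, $w'\le\gamma w$, with equality in coordinate $i$. This gives the inclusion.

(b) If the cell is nonempty, then $w_i>0$. Lowering $w_i$ by a small $\tau$ changes the objective by at most $\tau\big(\beta_i+\delta-b_i(Z\cap C_i(Z,\delta))\big)$, and the change cannot be negative.

(c) The functions $f_{Z\setminus J}(w)$ and $f_Z(w)-b_i(J)w_i$ agree near any point whose $i$th cell contains $J$. Such a point is the least minimizer of one exactly when it is the least minimizer of the other. $\square$

Define

$$X_i=b_i\big(C_i(\mathcal A)\setminus\mathcal A\big),\qquad \rho=\frac{M-s}{s+1},\qquad r=\rho+1.$$

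TDOT sends every task counted by $X_i$ to processor $i$, so

$$S\ge\sum_i\min\{X_i,(1-\epsilon)B_i\}.\tag{4}$$

One double count now bounds $X_i$ from both sides.

**Lemma 2.** *For every integer $m\ge1$,*

$$\mathbb E[X_i^m]^{1/m}\le\rho\beta_i+rm.$$

*Moreover, $\mathbb E[X_i]\ge\rho\,\mathbb E[b_i(Z\cap C_i(Z))]$, where $Z$ is a uniform $(s+1)$-subset of $\mathcal T$.*

*Proof.* Give each $m$-set $J$ the weight $\pi(J)=m!\prod_{j\in J}b_{ji}$. Let $Q$ be the total weight of the $m$-subsets of $C_i(\mathcal A)\setminus\mathcal A$. Choosing their elements one at a time and using $b_{ji}\le1$ gives $Q\ge(X_i-m)_+^m$.

If $s+m>M$, then $Q=0$. Otherwise, counting the pairs $(\mathcal A,J)$ by their union gives

$$\mathbb E[Q]=\frac{\binom M{s+m}}{\binom Ms}\ \mathbb E\sum_{\substack{J\subseteq Z,\ |J|=m\\ J\subseteq C_i(Z\setminus J)}}\pi(J),\tag{5}$$

where $Z$ is a uniform $(s+m)$-subset. The ratio of binomial coefficients is at most $\rho^m$. By Lemma 1(c) and (a), every $J$ in the sum lies in the single set $Z\cap C_i(Z,m)$. By Lemma 1(b), the sum is therefore at most $(\beta_i+m)^m$. Thus $\mathbb E[(X_i-m)_+^m]^{1/m}\le\rho(\beta_i+m)$, and Minkowski's inequality gives the first claim.

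For $m=1$, we have $Q=X_i$, and the ratio equals $\rho$. By Lemma 1(a) and (c), every task of $Z\cap C_i(Z)$ occurs in the sum in (5). This gives the second claim. $\square$

The moment bound means that little is lost by truncating $X_i$ at $\rho\beta_i$.

**Lemma 3.** *Let $X\ge0$ and $H>0$ satisfy $\mathbb E[X^m]^{1/m}\le H+rm$ for all integers $m\ge1$. Put $y=\mathbb E[\min\{X,H\}]$. Then*

$$\mathbb E[X]\le y+2\sqrt{ry}+r.$$

*Proof.* We may assume $y>0$. Let $m=\lceil H/\sqrt{ry}\,\rceil$, $G=H+rm$, and $q=\Pr(X>H)\le y/H$. Bernoulli's inequality gives

$$X-H\le rm+\frac Gm\big((X/G)^m-1\big).$$

Integrating over the event $X>H$ yields

$$\mathbb E[X]-y\le rmq+\frac Gm(1-q)\le r(m-1)q+\frac Hm+r.$$

By the choice of $m$, each of the first two terms on the right is at most $\sqrt{ry}$. $\square$

It remains to compare a sample with the offline optimum.

**Lemma 4.** *(a) For every $Z\subseteq\mathcal T$,*

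$$\mathrm{OPT}_\epsilon(Z)\le\sum_i b_i(Z\cap C_i(Z))+n+\eta|Z|.$$

*(b) Let $Z$ be a uniform subset of size $\theta M\ge1$, let $\alpha>0$, and put $h=\min\{\theta,\alpha\}$. Then*

$$\mathbb E[\mathrm{OPT}_\alpha(Z)]\ge hO-\tfrac12\sqrt{nhO}.$$

*Proof.* (a) Move the least minimizer $w$ of $f_Z$ toward the all-ones vector. Let $k(j)\in\{0,\dots,n\}$ attain the score of task $j$ along an initial segment of this path. Optimality of $w$ gives

$$\sum_i\beta_i(1-w_i)\le\sum_{j\in Z}(1-w_{k(j)})b_{j,k(j)}.$$

By weak duality,

$$\mathrm{OPT}_\epsilon(Z)\le\sum_i\beta_i(1-w_i)+\sum_{j\in Z}w_{k(j)}b_{j,k(j)}\le\sum_{j\in Z}b_{j,k(j)}.$$

A task with $k(j)=0$ contributes $\eta$. Any other task lies in $C_{k(j)}(Z)$ or is tied. By (A3), tied tasks contribute at most $n$ in total.

(b) Let $x$ attain $O$, and let $o_i\le B_i$ be its profit on processor $i$. The variable $U_i=(h/\theta)\sum_{j\in Z}b_{ji}x_{ji}$ has mean $ho_i\le\alpha B_i$. It is a sum of negatively correlated indicators with coefficients in $[0,1]$, so its variance is at most $ho_i$. Restricting $x$ to $Z$ and scaling it down on each processor gives a feasible solution of value $\sum_i\min\{U_i,ho_i\}$. Now

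$$\mathbb E[\min\{U_i,ho_i\}]=ho_i-\tfrac12\mathbb E|U_i-ho_i|\ge ho_i-\tfrac12\sqrt{ho_i}.$$

Sum over $i$ and apply Cauchy–Schwarz. $\square$

**Theorem 1.** *Let a fixed collection of $M$ tasks satisfy (A2) and (A3) and arrive in uniformly random order. Run TDOT as in Section IV-B with any training size $s\ge0$, and put*

$$\nu=\frac{s+1}{\epsilon},\qquad \kappa=\frac{\min\{M,\nu\}}{\max\{M,\nu\}}.$$

*Then*

$$\mathbb E[S]\ge(\kappa-\epsilon)O-\frac52\sqrt{\frac{n\,c_{\max}O}{\epsilon}}.\tag{6}$$

*For $n=1$, the constant $5/2$ can be replaced by $1/2$.*

*Proof.* If $M\le s$, then $\kappa<\epsilon$ and there is nothing to prove. Otherwise let $W=\mathbb E[\mathrm{OPT}_\epsilon(Z)]$ for a uniform $(s+1)$-subset $Z$, and let $Y=\sum_i\mathbb E[\min\{X_i,\rho\beta_i\}]$. Then

$$\rho W-rn\le\sum_i\mathbb E[X_i]\le Y+2\sqrt{rnY}+rn.\tag{7}$$

The left inequality follows from Lemmas 2 and 4(a), since $\rho\eta(s+1)\le1$. The right one follows from Lemmas 2 and 3 and Cauchy–Schwarz.

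To pass to the actual budgets, put $a=\min\{1,(1-\epsilon)/(\epsilon\rho)\}$ and $d=n/\epsilon$. Then $ar\le1/\epsilon$, and (4) gives $aY\le\mathbb E[S]$. Multiplying (7) by $a$, we obtain

$$a\rho W\le\big(\sqrt{\mathbb E[S]}+\sqrt d\big)^2+d.\tag{8}$$

Lemma 4(b) applies to $W$ with $h=\epsilon\min\{\nu/M,1\}$. Also,

$$1\ge\epsilon a\rho=\min\{\epsilon\rho,1-\epsilon\}\ge\min\{M/\nu,1\}-\epsilon.$$

Hence $\kappa-\epsilon\le a\rho h$, and

$$a\rho W\ge V:=(\kappa-\epsilon)O-\tfrac12\sqrt{dO}.$$

Note that $V\le O$. We must show that $\mathbb E[S]\ge V-2\sqrt{dO}$. If $V\le4d$, the right side is at most zero. If $V>4d$, then (8) gives

$$\mathbb E[S]\ge\big(\sqrt{V-d}-\sqrt d\big)^2=V-2\sqrt{d(V-d)}\ge V-2\sqrt{dO}.$$

For $n=1$, we have $S=\mathrm{OPT}_{1-\epsilon}(\mathcal T\setminus\mathcal A)$. Lemma 4(b) then applies directly, with $h=\min\{1-s/M,\,1-\epsilon\}\ge\kappa-\epsilon$. $\square$

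Averaging over $\mathcal T$ gives the guarantee of [1].

**Theorem 2.** *Assume (A1)–(A3) and (1), and run TDOT as in Section IV-B. Suppose that either*

*(i) $s=\lfloor\epsilon\lambda T\rfloor$ and $\operatorname{Var}M\le\lambda T$, or*

*(ii) $s=\lfloor\epsilon M\rfloor$, with no further condition on $M$.*

*Then $\mathbb E[S]\ge(1-2.9\epsilon)\mathrm{OPT}$. In particular, (2) holds.*

*Proof.* We may assume $\epsilon<0.35$, since the bound is otherwise negative. Put $\mu=\lambda T$ and $\ell=\ln(N^2/\epsilon)>1$. As $O\le M$, we have $\mu\ge\mathrm{OPT}\ge N\ell/\epsilon^3$. We first show that

$$\mathbb E[(1-\kappa)O]\le\sqrt{(1+\epsilon/N)\,\mathrm{OPT}}.\tag{9}$$

In case (i), $O\le M$ gives

$$(1-\kappa)O=\frac{|M-\nu|\,O}{\max\{M,\nu\}}\le|M-\nu|\sqrt{O/\nu}.$$

Since $\mu<\nu\le\mu+1/\epsilon$, we have $\mathbb E[(M-\nu)^2]/\nu\le1+1/(\epsilon^2\mu)\le1+\epsilon/N$. Cauchy–Schwarz gives (9). In case (ii), $M<\nu\le M+1/\epsilon$, so $(1-\kappa)O\le1/\epsilon\le\sqrt{\mathrm{OPT}}$.

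Now average (6), using Jensen's inequality, (9), and (1):

$$\frac{\mathbb E[S]}{\mathrm{OPT}}\ge1-\epsilon-\frac{\epsilon}{\sqrt\ell}\left(\frac52+\sqrt{\frac\epsilon N\Big(1+\frac\epsilon N\Big)}\right).\tag{10}$$

If $N\ge2$, then $\sqrt\ell>1.56$ and the bracket is below $2.96$, so the last term is below $1.898\epsilon$. If $N=1$, the constant $1/2$ replaces $5/2$, and the last term is below $1.2\epsilon$.

Finally, Jensen's inequality gives $\sqrt\mu\,\mathbb E[M^{-1/2}]\ge1$. The right side of (2) is therefore at most $(1-3\epsilon)\mathrm{OPT}$. $\square$

Case (i) uses the training size in the definition of TDOT, and it covers Poisson arrivals as well as deterministic $M$. Case (ii) uses the size that appears in [1, Remark 6].

**Corollary 1.** *Assume (A1)–(A3) and (1). Let $M$ be Poisson with mean $\mu=\lambda T$, and run TDOT as in Section IV-B with $s=\lfloor\epsilon\mu\rfloor$. Then, as stated in [1, Corollary 1],*

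$$\mathbb E[S]\ge\left(1-2\epsilon-\epsilon\sqrt{\frac{(3+\mu)(1-e^{-\mu})}{\mu}}\right)\mathrm{OPT}.$$

*Proof.* Theorem 2(i) applies. The square root is at least $1$ because $3e^{\mu}\ge3+\mu$. $\square$

**Remark 1.** If $\Pr(M=0)>0$, the expectation in (2) is infinite. In case (i), (2) remains true when that event is left out of the expectation. We may assume $\epsilon<1/2$. The tangent bound $x^{-1/2}\ge(3-x)/2$ and Chebyshev's inequality give

$$\sqrt\mu\,\mathbb E[M^{-1/2};M\ge1]\ge1-\tfrac32\Pr(M=0)\ge1-\frac{3}{2\mu}\ge1-\frac{3\epsilon^3}{2\ln(1/\epsilon)}.$$

This exceeds $0.9$ for $\epsilon\le0.38$. It exceeds $0.7$ for $0.38<\epsilon<1/2$, where the right side of (2) is then negative.

**Remark 2.** The logarithm in (1) is not needed. The calculation leading to (10), with $n$ in place of $N$ and $3$ in place of $\ell$, proves Theorem 2 under the condition $\mathrm{OPT}/c_{\max}\ge3n/\epsilon^3$.

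## V. Modified Algorithm Without General Position

We first check that (A3) holds almost surely when the processing times have a joint density given $M$. Suppose that $n+1$ tasks are tied at some $w$. Each supplies an edge between two maximizing indices in $\{0,\dots,n\}$, so these edges contain a cycle. The tied values are positive, and multiplying the equalities around the cycle cancels the weights. What remains is an equality between two products of distinct variables $b_{ji}$. There are finitely many such equations, and each has probability zero.

With a joint density, the training minimizer is also almost surely unique, so any LP solver may be used. To see this, note that a second minimizer would have a larger value of $\sum_i p_iw_i$ than the least one. The minimum of $f_{\mathcal A}$, which is concave in $L$, would then fail to be differentiable at $L$. This happens for only countably many $L$, or equivalently for countably many common rescalings of the processing times.

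For an arbitrary instance, we follow [2] and multiply each $t_{ji}$ on arrival by an independent uniform factor in $[1-\xi,1]$. We train and select processors with the perturbed times, and execute tasks with the true times. The true profit is at least the perturbed profit, and the perturbed optimum lies between $(1-\xi)O$ and $O$. Hence (6) holds with an additional loss of at most $\xi O$. For $\xi=\epsilon/500$, the slack after (10) absorbs this loss. *Theorem 2 therefore holds for the perturbed algorithm without (A3).*

## VI. Counterexamples to the Unrestricted Statement

Take one server with two processors, $\epsilon=0.01$, a large even $\mu=\lambda T$, and $s=\lfloor\epsilon\mu\rfloor$. Each example satisfies (1). In the first three, $M=\mu$, so (2) asserts a ratio of $0.97$. Except for the first instance of Example C, each failure survives a small perturbation of the times, so (A3) does not prevent it.

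### A. Arrival Order

Let $p=(1,1)$ and $L=\mu$. Give the first $s$ tasks unit times and all others negligible times. Then $\mathrm{OPT}\ge s$, while $S$ is negligible.

### B. Unit of Time

Let $p=(1,1/4)$ and let $L$ be large. One task has times $(L,8L)$, and the others have negligible times, so $\mathrm{OPT}\ge L$. If the large task is used for training, it earns nothing. Otherwise the learned weights are $(1,1)$, and it goes to processor 2, where it earns at most $L/4$.

### C. Ties

Let $p=(1,1)$. If all times equal $1$ and $L=\mu/2$, a fixed priority rule sends every task to the same processor and earns at most $\mathrm{OPT}/2$.

Uniformly random tie-breaking, which is used in the simulations of [1], also fails under overload. Let $L=0.4\mu$. Give half of the tasks times $(1,\tau)$ and half $(\tau,1)$, with $\tau$ small, so that $\mathrm{OPT}=0.8\mu$. With probability tending to one, the training set has more than $\epsilon L$ tasks of each kind, and both learned weights are zero. Random dispatch thus earns at most $(1+\tau)\mu/2+o(\mu)$ in expectation.

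### D. Number of Tasks

Let $p=(1,0.9)$ and $L=1.1\mu$, and let all times equal $1$. Let $M$ be $\mu/2$ or $3\mu/2$ with equal probability. Neither training budget binds, so every task goes to processor 1 and $\mathbb E[S]\le0.8\mu$. However, $\mathrm{OPT}=(0.5\mu+1.46\mu)/2=0.98\mu$. The ratio is below $0.82$, whereas (2) asserts more than $0.96$. Averaging the ratio instead does not help, since $\mathbb E[S/O]<0.88$.

Some restriction on $M$ is therefore necessary in Theorem 2(i). We do not claim that the variance condition is the weakest possible.

## VII. Conclusion

We have proved the profit bound of [1], with its original size condition and constants, under explicit conditions on arrival order, task size, ties, and task count. Without such conditions the bound is false. The proof uses the fact that a processor's cell grows with its budget, so that one double count controls all moments of its load. Our proof of this fact relies on profit being proportional to load, and we make no claim for general packing LPs.
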